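\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{A Short Proof of the Correctness and Sample Complexity\\ of Inverse Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverse reinforcement learning (IRL) asks for a reward under which a prescribed policy of a Markov Decision Process is optimal. For strictly separable problems with $n$ states and $k$ actions, Komanduru and Honorio bounded the number of sampled transitions from which an L1-regularized Support Vector Machine finds such a reward. This paper proves their theorem in about a page, from one matrix identity and one application of Markov's inequality, without bounding the error of the transition probabilities or the number of visits to any state. The proof recovers their constant and also removes the factor $((n-1)\gamma+1)^2$ from their bound, where $\gamma$ is the discount factor.
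\end{abstract}

\section{Introduction}

In reinforcement learning the reward is given and a policy is sought. Inverse Reinforcement Learning (IRL) reverses the roles: the policy of an expert is given, and one seeks a reward that explains it. For a finite Markov Decision Process, \cite{NgRussell} described all such rewards by linear inequalities whose coefficients depend on the transition probabilities. When these probabilities are estimated, a solution of the estimated inequalities may violate the true ones. The main theorem of Komanduru and Honorio \cite[Theorem 5.2]{KH} rules this out for an L1-regularized Support Vector Machine (SVM), with high probability, given $O(n^2\log(nk))$ samples. (The notation hides the margin, the discount factor and the probability of reaching each state.) The proceedings version \cite{KHproc} replaces $n^2$ by $d^2$ when each transition row has at most $d$ nonzero entries. Later work gave a lower bound \cite{KHlower} and an analogue for continuous states \cite{Dexter}, while \cite{Metelli} treats the different task of estimating the whole set of feasible rewards. The proofs in \cite{KH} and \cite{Dexter} first estimate the transition matrices in norm and then carry that error over to the inequalities. In \cite{KH} this takes five intermediate results, which involve an induction on matrix powers, a term-by-term comparison of series, and the inequalities of Dvoretzky--Kiefer--Wolfowitz and of Hoeffding.

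This paper replaces those five results by two lemmas of a few lines each, proved from scratch. The first shows that the samples only have to estimate the means of $n$ fixed functions with values in $[0,1]$. The second bounds the error of such a mean directly, although the number of observations behind it is random and may be zero. The devices themselves are not new. Testing the estimated transitions against a fixed value function is standard in forward reinforcement learning; see \cite{KearnsSingh} and, for the form closest to the one used here, the crude bound sketched in \cite[Section 4.1]{Azar}. The second lemma combines the exponential moment method \cite{Chernoff} with the clearing of a random denominator, as in Fieller's treatment of ratios \cite{Fieller}. The margin argument that completes the proof is that of \cite{KH}, and is included in full. The contribution is to show that these steps suffice, and that they give a stronger theorem.

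\section{Preliminaries}

An IRL problem $\{S,A,P_a,\gamma\}$ consists of the following data.
\begin{itemize}
\item The states $S=\{1,\dots,n\}$.
\item The actions $A=\{a_1,\dots,a_k\}$, with $k\ge2$, labeled so that the expert always plays $a_1$.
\item A right stochastic $n\times n$ matrix $P_a$ for each action. Its $i$-th row $P_a(i)$ is the distribution of the next state when $a$ is played in state $i$.
\item A discount factor $\gamma\in[0,1)$.
\end{itemize}
Rewards and other functions on $S$ are column vectors. For a matrix or vector $B$, we write $\norm{B}_\infty$ for the largest absolute value of an entry, and $\norm{b}_1=\sum_i|b_i|$. Thus $|u^Tb|\le\norm{u}_\infty\norm{b}_1$. Also $\norm{PB}_\infty\le\norm{B}_\infty$ for right stochastic $P$, since each entry of $PB$ is an average of entries of $B$.

Define vectors $F_{ai}\in\mathbb{R}^n$ and a matrix $M$ by
\[
F_{ai}^T:=(P_{a_1}(i)-P_a(i))(I-\gamma P_{a_1})^{-1},
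\qquad
M:=(1-\gamma)(I-\gamma P_{a_1})^{-1}.
\]
The matrix $M=\sum_{r\ge0}(1-\gamma)\gamma^rP_{a_1}^r$ is an average of right stochastic matrices, so its entries lie in $[0,1]$. Its $j$-th column is the expert's value function for the reward $1-\gamma$ placed at state $j$. The definitions give
\begin{equation}\label{EqM}
M=(1-\gamma)I+\gamma P_{a_1}M
\qquad\text{and}\qquad
(1-\gamma)F_{ai}^T=P_{a_1}(i)M-P_a(i)M .
\end{equation}

The transition probabilities are estimated from samples, in the following sense.

\begin{definition}[\textbf{$\alpha$-Reachability}]\label{DefSamples}
The estimates $\hat P_a$ are formed from $m$ samples with reachability $\alpha>0$ if, for each action $a$ and state $i$, there are $m$ independent pairs $(Z_l,Y_l)\in\{0,1\}\times S$ such that $\Prob[Z_l=1]\ge\alpha$, the law of $Y_l$ given $Z_l=1$ is $P_a(i)$, and $\hat P_a(i)$ is the maximum likelihood estimate
\[
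\hat P_a(i,j)=\frac{\sum_{l}Z_l\,\mathbf{1}[Y_l=j]}{\sum_{l}Z_l}.
\]
If the denominator vanishes, $\hat P_a(i)$ may be any probability vector. Different rows may be dependent.
\end{definition}

Here $Z_l$ indicates that the $l$-th sample for action $a$ reached state $i$, and $Y_l$ is the state observed next. This is the model by which \cite[Appendix A.7]{KH} formalizes the hypothesis that one step from the starting state leads to each state with probability at least $\alpha$. Estimates pooled from longer trajectories are covered in Remark \ref{RemTraj}.

We write $\hat F_{ai}$ and $\hat M$ for the quantities computed from the $\hat P_a$. They satisfy \eqref{EqM} with hats throughout.

\section{Formulation of optimization problem}

Bellman's optimality condition for the expert's policy under a reward $R$ reads $F_{ai}^TR\ge0$ for all $a\ne a_1$ and $i\in S$ \cite{NgRussell}. Geometrically, all the points $F_{ai}$ lie on one side of the hyperplane orthogonal to $R$. The assumption of \cite{KH} is that some reward achieves this with a margin.

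\begin{definition}[\textbf{$\beta$-Strict Separability} \cite{KH}]
For $\beta>0$, an IRL problem is $\beta$-strictly separable if some $R^*$ with $\norm{R^*}_1=1$ has $F_{ai}^TR^*\ge\beta$ for all $a\ne a_1$ and $i\in S$.
\end{definition}

The reward is estimated by the L1-regularized SVM
\begin{equation}\label{SVM}
\begin{aligned}
&\underset{R}{\text{minimize}} && \norm{R}_1\\
&\text{subject to} && \hat F_{ai}^TR\ge1\quad\text{for all } a\ne a_1,\ i\in S.
\end{aligned}
\end{equation}
Display (4.1) of \cite{KH} has ``maximize'', which is a misprint: the text and the proofs there use minimization.

\section{Correctness and sample complexity of Inverse Reinforcement Learning}

Problem \eqref{SVM} returns a correct reward as soon as the points $F_{ai}$ are known to within half the margin. This is \cite[Corollary 5.1]{KH}, stated here with strict inequalities.

\begin{theorem}\label{ThmMargin}
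Suppose that the IRL problem is $\beta$-strictly separable and that $\norm{\hat F_{ai}-F_{ai}}_\infty<\beta/2$ for all $a\ne a_1$ and $i\in S$. Then Problem \eqref{SVM} has a solution, and every solution $\hat R$ satisfies $F_{ai}^T\hat R>0$ for all such $a$ and $i$.
\end{theorem}

\begin{proof}
We have $\hat F_{ai}^TR^*\ge\beta-\beta/2$, so $2R^*/\beta$ is feasible. Hence a minimizer exists, and every minimizer has $\norm{\hat R}_1\le2/\beta$. Therefore
\[
F_{ai}^T\hat R\ \ge\ \hat F_{ai}^T\hat R-\norm{\hat F_{ai}-F_{ai}}_\infty\norm{\hat R}_1\ >\ 1-\frac\beta2\cdot\frac2\beta=0. \qedhere
\]
\end{proof}

The main result says how many samples provide this accuracy.

\begin{theorem}\label{ThmMain}
Suppose that the IRL problem is $\beta$-strictly separable, that $\delta\in(0,1)$, and that the estimates $\hat P_a$ are formed from $m$ samples with reachability $\alpha$, where
\[
m\ \ge\ \frac{32}{\alpha\beta^2(1-\gamma)^4}\,\log\frac{2n^2k}{\delta}.
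\]
Then, with probability at least $1-\delta$, Problem \eqref{SVM} has a solution, and every solution $\hat R$ satisfies $F_{ai}^T\hat R>0$ for all $a\ne a_1$ and $i\in S$.
\end{theorem}

It contains the theorem of Komanduru and Honorio for all values of the parameters.

\begin{corollary}[{\cite[Theorem 5.2]{KH}}]\label{CorKH}
The same conclusion holds whenever
\[
m\ \ge\ \frac{64}{\alpha\beta^2}\left(\frac{(n-1)\gamma+1}{(1-\gamma)^2}\right)^2\log\frac{4nk}{\delta}.
\]
\end{corollary}

\begin{proof}
We have $(n-1)\gamma+1\ge1$ and $(4nk/\delta)^2\ge 2n^2k/\delta$.
\end{proof}

Theorem \ref{ThmMain} is obtained from the two lemmas of the next section by a union bound. All three proofs are in Appendix \ref{AppProofs}.

\section{Concentration inequalities}

The first lemma is deterministic. It shows that the errors $\hat P_a-P_a$ matter only through their action on the columns of $M$.

\begin{lemma}\label{LemProp}
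For any right stochastic matrices $\hat P_a$, put $\eta:=\max_{a\in A}\norm{(\hat P_a-P_a)M}_\infty$. Then, for all $a$ and $i$,
\[
\norm{\hat F_{ai}-F_{ai}}_\infty\le\frac{2\eta}{(1-\gamma)^2}.
\]
\end{lemma}

The columns of $M$ take values in $[0,1]$ and do not depend on the samples. The second lemma treats one such function at a time.

\begin{lemma}\label{LemTail}
Let the estimates be formed from $m$ samples with reachability $\alpha$. For any fixed $f:S\to[0,1]$, action $a$, state $i$ and $t\in(0,1/2]$,
\[
\Prob\bigl[(\hat P_a(i)-P_a(i))f\ge t\bigr]\le e^{-\alpha mt^2/2}.
\]
\end{lemma}

\section{Discussion}

Lemma \ref{LemProp} takes the place of Lemmas 6.1 and 6.2 and Theorem 6.1 of \cite{KH}, and it explains the factor $(n-1)\gamma+1$ found there. By \eqref{EqM}, each column of $M$ sums to at most $1-\gamma+\gamma n$, so
\[
\eta\le((n-1)\gamma+1)\max_a\norm{\hat P_a-P_a}_\infty .
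\]
Inserting this in Lemma \ref{LemProp} gives exactly their Theorem 6.1. The factor is therefore the cost of passing through the individual transition probabilities, and it disappears when $\eta$ is estimated directly.

Lemma \ref{LemTail} takes the place of Theorems 6.2 and 6.3 of \cite{KH}. Those results bound the number of visits to each state by Hoeffding's inequality, condition on that event, and apply the Dvoretzky--Kiefer--Wolfowitz inequality with the sharp constant of \cite{Massart}. The first of these steps calls for a number of samples of order $\alpha^{-2}$, a requirement that appears in \cite[Appendix A.7]{KH} but is left out of the final bound. It does not arise here, since the number of visits is never estimated.

Theorem \ref{ThmMain} depends explicitly on $n$ only through a logarithm, but $n$ still enters through $\alpha$ and $\beta$. In particular $\alpha\le1/n$ when each sample reaches a single state, so the theorem is consistent with the lower bound of order $n\log n$ in \cite{KHlower}.

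The experiments of \cite{KH} use all the transitions along sampled trajectories. The same proof applies to that estimator.

\begin{remark}\label{RemTraj}
Suppose that the data are independent trajectories of bounded length, with each action chosen from the past of its trajectory, possibly at random. Let $\hat P_a(i)$ be the empirical distribution of all observed transitions from $i$ under $a$. If for each pair $(a,i)$ there are $m$ trajectories that each play $a$ in state $i$ with probability at least $\alpha$, then Lemma \ref{LemTail}, Theorem \ref{ThmMain} and Corollary \ref{CorKH} hold unchanged.
\end{remark}

\section{Concluding remarks}

The guarantee for the L1-regularized SVM comes down to estimating the means of $n$ fixed functions at each state and action, and an elementary exponential moment bound is enough for this. No attempt was made to optimize the dependence on the discount factor. The variance methods of \cite{Azar} are a natural way to try to lower the power of $1/(1-\gamma)$, at the price of a longer argument.

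\begin{thebibliography}{99}

\bibitem{Azar}
M.~G. Azar, R.~Munos, and H.~J. Kappen.
On the sample complexity of reinforcement learning with a generative model.
In \emph{International Conference on Machine Learning}, 2012. arXiv:1206.6461.

\bibitem{Chernoff}
H.~Chernoff.
A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations.
\emph{Annals of Mathematical Statistics}, 23(4):493--507, 1952.

\bibitem{Dexter}
G.~Dexter, K.~Bello, and J.~Honorio.
Inverse reinforcement learning in a continuous state space with formal guarantees.
arXiv:2102.07937, 2021.

\bibitem{Fieller}
E.~C. Fieller.
Some problems in interval estimation.
\emph{Journal of the Royal Statistical Society, Series B}, 16(2):175--185, 1954.

\bibitem{KearnsSingh}
M.~Kearns and S.~Singh.
Finite-sample convergence rates for Q-learning and indirect algorithms.
In \emph{Advances in Neural Information Processing Systems 11}, 1999.

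\bibitem{KH}
A.~Komanduru and J.~Honorio.
On the correctness and sample complexity of inverse reinforcement learning.
arXiv:1906.00422, 2019.

\bibitem{KHproc}
A.~Komanduru and J.~Honorio.
On the correctness and sample complexity of inverse reinforcement learning.
In \emph{Advances in Neural Information Processing Systems 32}, pages 7112--7121, 2019.

\bibitem{KHlower}
A.~Komanduru and J.~Honorio.
A lower bound for the sample complexity of inverse reinforcement learning.
In \emph{International Conference on Machine Learning}, 2021. arXiv:2103.04446.

\bibitem{Massart}
P.~Massart.
The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality.
\emph{Annals of Probability}, 18(3):1269--1283, 1990.

\bibitem{Metelli}
A.~M. Metelli, F.~Lazzati, and M.~Restelli.
Towards theoretical understanding of inverse reinforcement learning.
In \emph{International Conference on Machine Learning}, 2023. arXiv:2304.12966.

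\bibitem{NgRussell}
A.~Y. Ng and S.~Russell.
Algorithms for inverse reinforcement learning.
In \emph{International Conference on Machine Learning}, pages 663--670, 2000.

\end{thebibliography}

\appendix

\section{Proofs of Lemmas and Theorems}\label{AppProofs}

\subsection{Proof of Theorem \ref{ThmMain}}

\begin{proof}
Put $t=\beta(1-\gamma)^2/4$. By \eqref{EqM}, each entry of $(1-\gamma)F_{ai}$ is a difference of two numbers in $[0,1]$. For $a\ne a_1$ this gives $\beta\le F_{ai}^TR^*\le1/(1-\gamma)$, so $t\le1/4$.

Apply Lemma \ref{LemTail} to each of the $nk$ pairs $(a,i)$ and to the $2n$ functions $f$ and $1-f$, where $f$ is a column of $M$. Replacing $f$ by $1-f$ changes the sign of $(\hat P_a(i)-P_a(i))f$, so the union bound gives
\[
\Prob[\eta\ge t]\le2n^2k\,e^{-\alpha mt^2/2}\le\delta .
\]
When $\eta<t$, Lemma \ref{LemProp} gives $\norm{\hat F_{ai}-F_{ai}}_\infty<\beta/2$ for all $a$ and $i$, and Theorem \ref{ThmMargin} applies.
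\end{proof}

\subsection{Proof of Lemma \ref{LemProp}}

\begin{proof}
Let $D_a=\hat P_a\hat M-P_aM$ and $\Delta=\max_a\norm{D_a}_\infty$. The first identity in \eqref{EqM} gives $\hat M-M=\gamma D_{a_1}$, and so
\[
D_a=(\hat P_a-P_a)M+\gamma\hat P_aD_{a_1}.
\]
Since $\hat P_a$ is right stochastic, $\Delta\le\eta+\gamma\Delta$, that is, $\Delta\le\eta/(1-\gamma)$. By the second identity in \eqref{EqM}, $(1-\gamma)(\hat F_{ai}-F_{ai})^T$ is the $i$-th row of $D_{a_1}-D_a$, whose entries are at most $2\Delta$ in absolute value.
\end{proof}

\subsection{Proof of Lemma \ref{LemTail}}

\begin{proof}
Let $\mu=P_a(i)f$ and $X_l=Z_l\,(f(Y_l)-\mu-t)$. Then
\[
\sum_lX_l=\Bigl(\sum_lZ_l\Bigr)\bigl(\hat P_a(i)f-\mu-t\bigr),
\]
even when $\sum_lZ_l=0$. The event in the lemma therefore implies $\sum_lX_l\ge0$.

Let $p_l=\Prob[Z_l=1]$. The variance of $f$ under $P_a(i)$ is at most $\mu-\mu^2\le1/4$, so $\E X_l=-p_lt$ and $\E X_l^2\le p_l(1/4+t^2)\le p_l/2$. Since $|tX_l|\le1$, and $e^x\le1+x+x^2$ for $|x|\le1$,
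\begin{equation}\label{EqMoment}
\E e^{tX_l}\le1-p_lt^2+p_lt^2/2=1-p_lt^2/2 .
\end{equation}
Markov's inequality, independence and $p_l\ge\alpha$ now give
\[
\Prob\Bigl[\sum_lX_l\ge0\Bigr]\le\prod_l\E e^{tX_l}\le(1-\alpha t^2/2)^m\le e^{-\alpha mt^2/2}. \qedhere
\]
\end{proof}

\subsection{Proof of Remark \ref{RemTraj}}

\begin{proof}
The sampling model is used only in Lemma \ref{LemTail}. In its proof, let $X_l$ instead be the sum of $f(y)-\mu-t$ over all transitions $i\to y$ under action $a$ in the $l$-th trajectory, and let $p_l$ be the probability that there is at least one. The event in the lemma still implies $\sum_lX_l\ge0$.

Write $e^{tX_l}=\xi_1\cdots\xi_T$, with one factor for each time step. If step $s$ does not play $a$ in state $i$, then $\xi_s=1$. If it does, the conditional mean of $\xi_s$ given the history up to that action is at most $1-t^2/2$, by the case $p_l=1$ of \eqref{EqMoment}. Let $\tau$ be the first such step. Integrating out the factors from the last one backwards gives
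\[
\E e^{tX_l}=1-p_l+\sum_{s=1}^T\E\bigl[\mathbf{1}[\tau=s]\,\xi_s\cdots\xi_T\bigr]\le1-p_l+p_l(1-t^2/2).
\]
Thus \eqref{EqMoment} holds for every trajectory. At least $m$ of them have $p_l\ge\alpha$, and Markov's inequality finishes the proof as before.
\end{proof}

\end{document}
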